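\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[A Short Proof of Curvature and Torsion Criteria for Stability]
{A Short Proof of the Curvature and Torsion Criteria\\
for Stability of Two and Three-Dimensional\\
Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper gives a short proof of the theorems of Wang, Sun, Song, Cao and
Zhang that deduce the stability of a system $\dot r(t)=Ar(t)$ in dimension two
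or three from the curvature $\kappa$ and torsion $\tau$ of its trajectories.
The proof rests on the inequality
$\max\{\kappa,|\tau|\}\,\|\dot r\|\leqslant\|A\|$ and requires no case analysis
of Jordan forms. It also allows weaker hypotheses. In dimension two, (i) one
trajectory with $\kappa\not\to0$ as $t\to+\infty$ implies stability; (ii) one
trajectory with unbounded $\kappa$ implies asymptotic stability. In dimension
three, (i) if $\kappa\not\to0$ for three linearly independent initial values,
the zero solution is stable; (ii) if $A$ is invertible and $\kappa$ is
unbounded for three linearly independent initial values, it is asymptotically
stable; (iii) one trajectory with $\tau\not\to0$ implies asymptotic stability.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Lyapunov, the stability of a linear time-invariant system
$\dot r(t)=Ar(t)$ has usually been decided from the eigenvalues of $A$ or from
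a Lyapunov function. Wang, Sun, Song, Cao and Zhang \cite{WSSCZ} discovered
that, in dimensions two and three, it can also be inferred from the curvature
and torsion of the trajectories.

Their proof has two stages. A singular value decomposition first shows how
curvature and torsion change under a linear change of coordinates. Both
quantities are then computed for seven real Jordan forms, and their limits are
tabulated for $55$ configurations of the eigenvalues. The later papers
\cite{WSHS,WSCZ}, on curvature and torsion in $\R^n$, follow the same plan and
estimate the contributions of the Jordan blocks.

Our purpose is to prove the two main theorems of \cite{WSSCZ} without these
computations. Throughout, $t\geqslant0$, limits are taken as $t\to+\infty$, and
$f(t)\not\to0$ means that the limit of $f$ is different from zero or does not
exist. We obtain the theorems in the following form.

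\begin{thm}\label{thm2}
Let $A$ be a real $2\times2$ matrix, and let $\kappa(t)$ be the curvature of
the trajectory of $\dot r(t)=Ar(t)$ that starts at $r(0)$.\\
$(1)$ If $\kappa(t)\not\to0$ for some $r(0)\in\R^2$, then the zero solution is
stable;\\
$(2)$ if $\kappa(t)$ is unbounded for some $r(0)\in\R^2$, then the zero
solution is asymptotically stable.
\end{thm}

\begin{thm}\label{thm3}
Let $A$ be a real $3\times3$ matrix, and let $\kappa(t)$ and $\tau(t)$ be the
curvature and torsion of the trajectory of $\dot r(t)=Ar(t)$ that starts at
$r(0)$. Let $E$ be a set that spans $\R^3$, for instance a measurable set of
positive Lebesgue measure.\\
$(1)$ If $\kappa(t)\not\to0$ for all $r(0)\in E$, then the zero solution is
stable;\\
$(2)$ if $A$ is invertible and $\kappa(t)$ is unbounded for all $r(0)\in E$,
then the zero solution is asymptotically stable;\\
$(3)$ if $\tau(t)\not\to0$ for some $r(0)\in\R^3$, then the zero solution is
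asymptotically stable.
\end{thm}

Theorems 1.1 and 1.2 of \cite{WSSCZ} assume $\kappa(t)\to+\infty$ in each
part (2), and a set of initial values of positive measure in all three parts
of the second theorem. They are special cases of the statements above, because
a proper subspace of $\R^3$ has measure zero. The paper \cite{WSSCZ} also has
criteria for a single trajectory in $\R^3$, provided that all Jordan
coordinates of its initial value are non-zero. Theorem \ref{thm3}(3) needs no
such proviso.

The idea is to look at the speed. Curvature and torsion are both at most
$\|A\|/\|\dot r\|$ in absolute value, so they tend to zero when the speed tends
to infinity. Any other trajectory approaches a line, an ellipse or a point,
and the theorems can be read off from these three shapes.

Section 2 fixes the notation and recalls two textbook facts. Section 3 carries
out the argument just described for one trajectory. Theorems \ref{thm2} and
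\ref{thm3} are deduced in Sections 4 and 5. Section 6 contains two examples
that show the limits of the results, and Section 7 is a summary.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm,
and $(a,b,c)=(a\times b)\cdot c$ for the triple product in $\R^3$. The
solutions of
\begin{align}\label{sys}
\dot r(t)=Ar(t)
\end{align}
are the curves $r(t)=\e^{tA}r(0)$. Their derivatives $r^{(k)}=A^kr$ are again
solutions.

\begin{defn}[\cite{Carmo}]
The curvature and torsion of a solution $r$ in $\R^3$ are
\begin{align*}
\kappa=\frac{\|\dot r\times\ddot r\|}{\|\dot r\|^3},\qquad
\tau=\frac{(\dot r,\ddot r,\dddot r)}{\|\dot r\times\ddot r\|^2}.
\end{align*}
A system in $\R^2$ is viewed as the system with matrix
$\operatorname{diag}\{A,0\}$ on the plane $\R^2\times\{0\}$ of $\R^3$.
\end{defn}

Since $\e^{tA}$ is invertible, the vectors $\dot r(t)=\e^{tA}\dot r(0)$ and
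$\ddot r(t)=\e^{tA}\ddot r(0)$ are linearly independent for all $t$ or for no
$t$. In the second case we put $\kappa\equiv\tau\equiv0$, as in \cite{WSSCZ}.
Thus $\kappa$ and $\tau$ are always continuous on $[0,+\infty)$.

\begin{defn}
The zero solution of \eqref{sys} is stable if for each $\varepsilon>0$ there is
a $\delta>0$ such that $\sup_{t\geqslant0}\|r(t)\|<\varepsilon$ whenever
$\|r(0)\|<\delta$. It is asymptotically stable if, in addition, all solutions
that start near $0$ tend to $0$.
\end{defn}

\begin{prop}\label{span}
Let $A$ be a real $n\times n$ matrix, and let $E$ span $\R^n$. If all solutions
that start in $E$ are bounded, then the zero solution is stable. If they all
tend to $0$, then it is asymptotically stable.
\end{prop}

\begin{proof}
Each column of $\e^{tA}$ is a linear combination of such solutions. Hence
$\|\e^{tA}\|$ is bounded in the first case and tends to $0$ in the second.
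\end{proof}

\begin{prop}[General solution, cf.\ {\cite[Chapter 1]{Perko}}]\label{general}
Let $\C^n=\bigoplus_\lambda V_\lambda$ be the decomposition into generalized
eigenspaces of a real $n\times n$ matrix $A$. Every real solution of
\eqref{sys} has the form
\begin{align}\label{modes}
r(t)=\sum_\lambda \e^{\lambda t}p_\lambda(t),
\end{align}
where $p_\lambda$ is a polynomial with coefficients in $V_\lambda$ and degree
less than $\dim V_\lambda$, and
$p_{\bar\lambda}(t)=\overline{p_\lambda(t)}$.
\end{prop}

Indeed, $p_\lambda(t)$ is the result of applying $\e^{t(A-\lambda I)}$ to the
$V_\lambda$-component of $r(0)$, and $A-\lambda I$ is nilpotent on $V_\lambda$.
We put $p_0=0$ if $0$ is not an eigenvalue.

\section{Relationship Between Curvature, Torsion and Speed}

In this section $A$ is a real $3\times3$ matrix and $r$ is one solution of
\eqref{sys}.

\begin{lem}\label{bound}
For all $t$, we have $\kappa\|\dot r\|\leqslant\|A\|$ and
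$|\tau|\,\|\dot r\|\leqslant\|A\|$.
\end{lem}

\begin{proof}
We may assume that $\dot r\times\ddot r\neq0$. Fix $t$ and write
$\ddot r=\alpha\dot r+u$ with $u\perp\dot r$. Then
$\|\dot r\times\ddot r\|=\|\dot r\|\,\|u\|$ and
$\|u\|\leqslant\|\ddot r\|\leqslant\|A\|\,\|\dot r\|$, which gives the first
inequality. Applying $A$, we get $\dddot r=\alpha\ddot r+Au$. Hence
\begin{align*}
|(\dot r,\ddot r,\dddot r)|=|(\dot r,u,Au)|\leqslant\|A\|\,\|\dot r\|\,\|u\|^2,
\end{align*}
and division by $\|\dot r\|^2\|u\|^2$ gives the second.
\end{proof}

\begin{rem}
We do not claim this computation as new. It is the Gram--Schmidt description
of curvatures due to Gluck \cite{Gluck}, which is applied to trajectories of
dynamical systems in \cite{GRC}. In the Frenet frame $T,N,B$ it gives
$\kappa\|\dot r\|=AT\cdot N$ and $\tau\|\dot r\|=AN\cdot B$. The same kind of
moving frame underlies Perron's triangularization of linear systems
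\cite{Perron}.
\end{rem}

\begin{lem}\label{shape}
If $\|\dot r(t)\|$ does not tend to $+\infty$, then $r=q+h$, where $h$ and all
its derivatives tend to $0$, and either
\begin{align*}
q(t)=a+tb\qquad\text{or}\qquad q(t)=a+b\cos\omega t+c\sin\omega t.
\end{align*}
Here $a,b,c\in\R^3$, and in the second case $\omega>0$ and $b\times c\neq0$.
\end{lem}

\begin{proof}
By \eqref{modes}, the $V_\lambda$-component of $\dot r$ is
$\e^{\lambda t}(\lambda p_\lambda+\dot p_\lambda)$. Its norm is at most a
constant times $\|\dot r\|$, so it does not tend to $+\infty$. For
$\lambda\neq0$, the polynomials $\lambda p_\lambda+\dot p_\lambda$ and
$p_\lambda$ have the same degree, and one is zero only if the other is.
Therefore $p_\lambda=0$ if $\re\lambda>0$; $p_\lambda$ is constant if
$\re\lambda=0$ and $\lambda\neq0$; and $\dot p_0$ is constant.

Let $h$ be the sum of the terms of \eqref{modes} with $\re\lambda<0$, and let
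$q=r-h$. If $q=p_0$, then $q$ has the first form. Otherwise
$p_{\ii\omega}\neq0$ for some $\omega>0$. The eigenvalues $\pm\ii\omega$ leave
room for only one more eigenvalue, which is real and simple. So $p_0$ is
constant, and $q=p_0+2\re(\e^{\ii\omega t}p_{\ii\omega})$ has the second form,
with $b-\ii c=2p_{\ii\omega}$. The non-zero vectors $b\mp\ii c$ lie in
$V_{\pm\ii\omega}$, so they are linearly independent, and hence so are $b$
and $c$.
\end{proof}

\begin{prop}\label{one}
For every solution $r$ in $\R^3$,\\
$(1)$ if $\kappa(t)\not\to0$, then $r$ is bounded;\\
$(2)$ if $\kappa(t)$ is unbounded, then $r(t)$ converges to a point of
$\ker A$;\\
$(3)$ if $\tau(t)\not\to0$, then $r(t)\to0$.
\end{prop}

\begin{proof}
If $\|\dot r\|\to+\infty$, then $\kappa\to0$ and $\tau\to0$ by Lemma
\ref{bound}, and none of the three hypotheses holds. Otherwise Lemma
\ref{shape} leaves three possibilities.

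\emph{A line:} $q=a+tb$ with $b\neq0$. Then $\dot r\to b$ and $\ddot r\to0$, so
$\kappa\to0$. Also $Ab=\lim\ddot r=0$. Thus $A$ is singular, and
$\dot r,\ddot r,\dddot r$ are linearly dependent because they lie in its range.
So $\tau\equiv0$.

\emph{An ellipse:} $q=a+b\cos\omega t+c\sin\omega t$. Then $r$ is bounded. The
derivatives of $q$ are bounded and coplanar, and
$\dot q\times\ddot q=\omega^3\,b\times c$. Hence
\begin{align*}
\dot r\times\ddot r\to\omega^3\,b\times c\neq0,\qquad
(\dot r,\ddot r,\dddot r)\to0,
\end{align*}
and so $\tau\to0$. Since $\|\dot q\|$ is periodic and positive, $\|\dot r\|$ is
bounded away from $0$ for large $t$. So $\kappa$ is bounded by Lemma
\ref{bound}.

\emph{A point:} $q=a$. Then $r\to a$ and $Aa=\lim\dot r=0$.

The hypothesis of (1) allows only an ellipse or a point, and those of (2) and
(3) allow only a point. This proves (1) and (2). In (3), the vectors
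$\dot r,\ddot r,\dddot r$ are linearly independent at any time at which
$\tau\neq0$. They lie in the range of $A$, so $A$ is invertible and $a=0$.
\end{proof}

\section{Two-Dimensional Systems}

\begin{proof}[Proof of Theorem \ref{thm2}]
Under either hypothesis $\kappa\not\equiv0$, so $\dot r(0)$ and $\ddot r(0)$
span $\R^2$. They lie in the range of $A$, so $A$ is invertible. We apply
Proposition \ref{one} to $\operatorname{diag}\{A,0\}$. In case (1), $r$ is
bounded. In case (2), $r$ converges to a point of $\R^2$ annihilated by $A$,
that is, to $0$. The solutions $\dot r=Ar$ and $\ddot r=A^2r$ are then bounded,
or tend to $0$, respectively. Now use Proposition \ref{span} with
$E=\{\dot r(0),\ddot r(0)\}$.
\end{proof}

\section{Three-Dimensional Systems}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Proposition \ref{one}, the solutions that start in $E$ are bounded in case
(1) and tend to $0$ in case (2), where $\ker A=\{0\}$. So Proposition
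\ref{span} gives (1) and (2).

In case (3), choose $t_0$ with $\tau(t_0)\neq0$. The vectors
$\dot r(t_0),\ddot r(t_0),\dddot r(t_0)$ span $\R^3$. The solutions that start
at them are $A^kr(t_0+t)$ for $k=1,2,3$, and these tend to $0$ by Proposition
\ref{one}(3). Proposition \ref{span} again finishes the proof.
\end{proof}

\section{Examples}

\subsection*{Example 1 (The spanning condition in Theorem \ref{thm3})}

Let
\begin{align*}
A=\begin{pmatrix}\alpha&-1&0\\1&\alpha&0\\0&0&1\end{pmatrix},\qquad
r(0)=(x_0,y_0,0)^{\mathrm T}\neq0.
\end{align*}
The matrix is invertible and the zero solution is unstable, while
\begin{align*}
\kappa(t)=\frac{\e^{-\alpha t}}{\sqrt{(1+\alpha^2)(x_0^2+y_0^2)}}.
\end{align*}
For $\alpha<0$ we have $\kappa(t)\to+\infty$. Hence two linearly independent
initial values do not suffice in parts (1) and (2) of Theorem \ref{thm3}.

\subsection*{Example 2 (Dimension four)}

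The bound on the dimension in Lemma \ref{shape} prevents linear drift and
rotation from occurring together. In $\R^4$ they can. Let
\begin{align*}
A=\begin{pmatrix}0&1&0&0\\0&0&0&0\\0&0&0&-1\\0&0&1&0\end{pmatrix},\qquad
r(0)=(x_1,x_2,x_3,x_4)^{\mathrm T},
\end{align*}
and suppose that $x_2\neq0$ and $\rho=\sqrt{x_3^2+x_4^2}>0$. The trajectory is
a circular helix with first coordinate $x_1+tx_2$, so the zero solution is
unstable. We have $\ddot r\perp\dot r$, $\|\ddot r\|=\rho$ and
$\|\dot r\|^2=x_2^2+\rho^2$. Thus the first curvature is the positive constant
$\rho/(x_2^2+\rho^2)$ for almost every initial value. It follows that Theorem
\ref{thm3}(1) does not extend to all $4\times4$ matrices. In particular,
Theorem 1.1(1) of \cite{WSHS}, which the arXiv version states for every real
$n\times n$ matrix, needs an additional hypothesis when $n=4$.

\section{Conclusion}

We have proved the two and three-dimensional criteria of \cite{WSSCZ} from one
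inequality and the general solution of a linear system. Lemma \ref{bound}
handles curvature and torsion together whenever the speed tends to infinity,
and Lemma \ref{shape} reduces every other trajectory to a line, an ellipse or a
point. No change of coordinates is made, and the eigenvalues are distinguished
only by their position relative to the imaginary axis and the origin. The
positive measure of the set of initial values matters only because such a set
spans $\R^3$, and for torsion one trajectory is enough.

\begin{thebibliography}{9}

\bibitem{Carmo}
M. P. do Carmo, \emph{Differential Geometry of Curves and Surfaces},
Prentice-Hall, 1976.

\bibitem{GRC}
J.-M. Ginoux, B. Rossetto and L. O. Chua, \emph{Slow invariant manifolds as
curvature of the flow of dynamical systems}, arXiv:1408.1712.

\bibitem{Gluck}
H. Gluck, \emph{Higher curvatures of curves in Euclidean space}, Amer. Math.
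Monthly \textbf{73} (1966), 699--704.

\bibitem{Perko}
L. Perko, \emph{Differential Equations and Dynamical Systems}, 3rd ed.,
Springer, 2001.

\bibitem{Perron}
O. Perron, \emph{\"Uber eine Matrixtransformation}, Math. Z. \textbf{32}
(1930), 465--473.

\bibitem{WSCZ}
Y. Wang, H. Sun, Y. Cao and S. Zhang, \emph{Torsion discriminance for stability
of linear time-invariant systems}, arXiv:2001.00938.

\bibitem{WSHS}
Y. Wang, H. Sun, S. Huang and Y. Song, \emph{Description of stability for
linear time-invariant systems based on the first curvature}, Math. Methods
Appl. Sci. \textbf{43} (2020), 486--511; arXiv:1812.07384.

\bibitem{WSSCZ}
Y. Wang, H. Sun, Y. Song, Y. Cao and S. Zhang, \emph{Description of stability
for two and three-dimensional linear time-invariant systems based on curvature
and torsion}, arXiv:1808.00290.

\end{thebibliography}

\end{document}
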